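\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bd}{B_{\mathrm{dens}}}

\begin{document}

\title{The Communication Cost of Embarrassingly Parallel MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In embarrassingly parallel MCMC, each of $M$ machines processes its own $n$
observations and sends one message, and the full posterior must be recovered
from these messages. We determine how long the messages have to be, over all
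possible schemes, for Bayesian logistic regression with $d$ Gaussian covariates.
Up to a logarithmic factor, any fixed accuracy in total variation costs $d$ bits
per machine when $n\gg d^2$, $d^2$ bits when $d^{3/2}\ll n\ll d^2$, and $nd$
bits when $n\ll d^{3/2}$. In the last regime no scheme substantially improves on
shipping the raw data. This holds although the model is correct, the partition
is random and the posterior is log-concave. It persists when there are so many
machines that the posterior is Gaussian, in which case a second round of
communication reduces the cost to about $d$ bits. For $d\le n\ll d^2$ and many
machines, we also show that $k$ posterior draws cost $\min\{nd,\,kd^3/n\}$ bits
per machine, up to logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}
Neiswanger, Wang and Xing \cite{NWX} proposed to run MCMC separately on $M$
subsets of a data set and to combine the results once, at the end. The attraction
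is that the data stay where they are and little is communicated. Their error
bound tends to zero as the number $T$ of transmitted draws grows. But $T$ draws
in $d$ dimensions occupy as much space as $T$ observations. The promise of the
method therefore depends on whether the posterior can be recovered from messages
much shorter than the data.

Later work has mostly looked for better combination rules. The failure of one
rule says little about the next, since a machine could also send density values,
derivatives, a coreset or a trained generative model. We ask what the best
possible scheme can achieve. An informative answer should meet three
requirements:
\begin{enumerate}
\item It covers arbitrary messages and arbitrary computation.
\item It concerns a standard model and typical, randomly partitioned data.
\item Its lower bounds are matched by procedures.
\end{enumerate}

We give such an answer for logistic regression with Gaussian covariates and a
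Gaussian prior. This is the first test case of \cite{NWX}, with the prior scaled
so that the linear predictor has order one. Let $n$ be the number of observations
per machine, and suppose that the total $N=Mn$ exceeds a large constant times
$n+d$. The number of bits per machine needed to recover the posterior is as
follows, up to a factor $\log N$ (Theorem~\ref{thm:main}).
\begin{center}
\medskip
\begin{tabular}{lcl}
\hline
observations per machine & bits per machine & an optimal message\\
\hline
$n\gg d^2$ & $d$ & gradients\\
$d^{3/2}\ll n\ll d^2$ & $d^2$ & gradients and Hessians\\
$n\ll d^{3/2}$ & $nd$ & the data\\
\hline
\end{tabular}
\medskip
\end{center}
The table is the same whether the permitted total variation error is $0.01$ or
$0.99$. Its thresholds do not involve $M$. In particular, a data set can be split
among at most about $N/d^{3/2}$ machines before compression becomes impossible.

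The thresholds have a simple explanation. A machine can locate the parameter only
to within $\delta\approx\sqrt{d/n}$. If it sends the first $r$ derivatives of its
log-likelihood, its gradient at the true parameter remains uncertain by a vector
of squared length $nd\delta^{2r}$. These errors add up to $Nd\delta^{2r}$, while
the posterior tolerates a squared gradient error of order $N$. Thus $r$
derivatives suffice when $d\delta^{2r}\ll1$. The main work is to prove that no
other encoding does better.

Below we (1) define the class of protocols, (2) describe the procedures that
attain the upper bounds, (3) count their communication, (4) prove their accuracy
and the matching lower bounds, and (5) discuss the scope of the results and
earlier work.

\section{Embarrassingly Parallel Protocols}\label{sec:setup}
Let $\sigma(t)=1/(1+e^{-t})$, $\ell=\log\sigma$ and $\psi=\ell'$, so that
$\psi(t)=\sigma(-t)$. The parameter $\theta^*$ is drawn from the prior
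$\nu=\mathcal N(0,I_d/d)$. Given $\theta^*$, the $N=Mn$ observations are i.i.d.,
with $x_i\sim\gamma=\mathcal N(0,I_d)$ and
$\PP(y_i=\pm1\mid x_i)=\sigma(\pm\theta^*\cdot x_i)$. The vector $z_i=y_ix_i$ has
law $\gamma_{\theta^*}$, where
\[
\gamma_\theta(dz)=2\sigma(\theta\cdot z)\,\gamma(dz),
\]
and $y_i$ is a fair sign independent of $(z_i,\theta^*)$. We therefore treat the
labels as coins and take the data to be the matrix $Z$ with rows $z_i$. Machine
$m$ holds a block $Z_m$ of $n$ rows. The full-data posterior is
\[
\pi_Z(d\theta)\propto e^{L(\theta)}\nu(d\theta),\qquad
L(\theta)=\sum_{i=1}^N\ell(z_i\cdot\theta).
\]

A \emph{protocol} has a shared random variable $\Omega$, independent of
$(\theta^*,Z)$, which contains all coins used by anyone. It has two steps.
\begin{enumerate}
\item For $m=1,\dots,M$, machine $m$ sends a string $\Pi_m$ of $B_m$ bits,
computed from $(Z_m,\Omega)$.
\item A center computes an output from $(\Pi_1,\dots,\Pi_M,\Omega)$.
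\end{enumerate}
The lengths $B_m$ may depend on $\Omega$. The protocol has cost $B$ if always
$\sum_mB_m\le MB$. Fix $\varepsilon\in(0,1)$. We consider two tasks.
\begin{itemize}
\item \emph{Density.} The output is a probability measure $\hat\pi$ with
$\E\,\TV(\hat\pi,\pi_Z)\le\varepsilon$. The infimum of the possible costs is
$\Bd$.
\item \emph{Draws.} The output is $\hat\theta=(\hat\theta_1,\dots,\hat\theta_k)$
with $\E\,\TV(\mathrm{Law}(\hat\theta\mid Z),\pi_Z^{\otimes k})\le\varepsilon$.
The infimum of the possible costs is $B_k$.
\end{itemize}
Throughout, $c$ and $C$ are positive constants that may change from line to line.
Unless stated otherwise, they depend only on $\varepsilon$.

We will use two elementary facts. First, since $z_i=\pm x_i$, any function of the
data that is even in each $z_i$ has the same law as for standard Gaussian rows.
This applies to operator norms and to absolute values of inner products.

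Second, there is a simple pilot estimator. Let $\K=\{\|\theta\|\le2\}$, so that
$\nu(\K^c)\le e^{-d/2}$. The Fisher information
\[
F(\theta)=\int\sigma'(\theta\cdot z)\,zz^\top\gamma(dz)
\]
satisfies $F(\theta)\succeq c_0I$ on $\K$ for a universal $c_0>0$, by rotation
invariance. The mean $\Phi(\theta)=\int z\,d\gamma_\theta$ has Jacobian
$2F(\theta)$. Given the average $\bar z$ of $n'$ observations, the \emph{moment
estimator} $\check\theta$ is a minimizer of $\|\Phi(\theta)-\bar z\|$ over $\K$.
If $\theta^*\in\K$, then
$\|\check\theta-\theta^*\|\le\|\bar z-\Phi(\theta^*)\|/c_0$, and hence
\begin{equation}\label{eq:pilot}
\big(\E_{\theta^*}\|\check\theta-\theta^*\|^8\big)^{1/8}\le C\sqrt{d/n'} .
\end{equation}

\section{Combining Local Summaries}\label{sec:proc}
We give one procedure for each task. Both start from Taylor expansions of the
local log-likelihoods.

\subsection{A posterior density from gradients and Hessians}\label{sec:dens}
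Fix $r\in\{1,2\}$. Each machine splits its data into two blocks of nearly equal
size. For a block $b$ of size $n_b$, let $\theta_b$ be the moment estimator
computed from the \emph{other} block of the same machine, and put
\[
Q_b(\theta;z)=\sum_{j=0}^r\frac{\ell^{(j)}(z\cdot\theta_b)}{j!}
\big(z\cdot(\theta-\theta_b)\big)^j,\qquad
R_b(\theta;z)=\ell(z\cdot\theta)-Q_b(\theta;z).
\]
The machine sends the sum of its $z_i$. For both blocks it also sends $\theta_b$
and the coefficients of the polynomial $\sum_{i\in b}Q_b(\cdot\,;z_i)$. The
center computes the moment estimator $\bar\theta$ of the whole data set and
outputs $\hat\pi\propto e^{\hat L}\1_\K\,\nu$, where
\begin{equation}\label{eq:Lhat}
\hat L(\theta)=\sum_b\Big[\sum_{i\in b}Q_b(\theta;z_i)
+n_b\int R_b(\theta;z)\,\gamma_{\bar\theta}(dz)\Big].
\end{equation}
The integral estimates the mean of the omitted remainder. It keeps the biases of
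the $M$ expansions from accumulating.

\subsection{Posterior draws from randomly selected summaries}\label{sec:draws}
If only $k$ draws are wanted, most machines can send less. The error this causes
can be made random and used as part of the variability of the draws.

Let $\Pi^1,\Pi^2$ be the rounded messages of one machine for $r=1,2$, and let
$\Pi^3$ consist of $\Pi^2$ and the rounded data. Each determines the previous
one. Let $g_j(\theta)=\nabla\log\PP_\theta(\Pi^j)$ be the score of $\Pi^j$, and
write $\Cov_\theta g_3(\theta)=nF_3(\theta)$. Each machine has independent shared
coins $\xi_1,\xi_2\in\{0,1\}$ with means
\[
q_j=\min\{1,\,C_1k(d/n)^j\},
\]
where $C_1$ is a large constant. It always sends $\Pi^1$, and it sends
$\Pi^{j+1}$ if $\xi_j=1$. The center can then evaluate
\[
\hat g=g_1+\frac{\xi_1}{q_1}(g_2-g_1)+\frac{\xi_2}{q_2}(g_3-g_2).
\]
Write $\Cov_\theta(\hat g-g_3)=n\Sigma(\theta)$.

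The machine also sends an unbiased random rounding to $\{\pm1\}^d$ of $z/\|z\|$,
for its first observation $z$. As a function of $\theta$, the mean of this vector
has a positive definite Jacobian. Inverting it gives a pilot $\bar\theta\in\K$
that is $\sqrt M$-consistent when $\theta^*\in\K$. The center outputs
\[
\hat\theta_j=\bar\theta+(NF_3)^{-1}\sum_{m=1}^M\hat g^{(m)}(\bar\theta)
+N^{-1/2}\zeta_j,\qquad j=1,\dots,k.
\]
Here $(\zeta_1,\dots,\zeta_k)$ is centered Gaussian with covariance
\begin{equation}\label{eq:zeta}
I_k\otimes F_3^{-1}-\1\1^\top\otimes F_3^{-1}\Sigma F_3^{-1},
\end{equation}
and all matrices are evaluated at $\bar\theta$.

\section{Method Complexity}\label{sec:cost}
The procedure of Section~\ref{sec:dens} sends $O(d^r)$ numbers per machine. For
$d\le N$ we clip each number to $[-N^5,N^5]$ and round it to a multiple of
$N^{-5}$. The pilots $\theta_b$ are rounded before they are used, and
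$\bar\theta$ is computed from the rounded sums, so \eqref{eq:pilot} remains
valid. Outside an event of probability $Ce^{-cN}$, rounding the coefficients
changes $\hat L$ by at most $C/N$ on $\K$. The cost is thus $O(d^r\log N)$ bits,
and rounding adds at most $C/N$ to the error. In the same way, sending the data
costs $O(nd\log N)$ bits and gives error at most $C/N+e^{-d/2}$.

The procedure of Section~\ref{sec:draws} will be used for $d\le n\le d^2$, with
$n$ in place of $N$ in the rounding rule. The expected length of a message is
\[
O\big((d+q_1d^2+q_2nd)\log n\big)=O\big((kd^3/n)\log n\big).
\]
We abort if the coins would make the total length exceed twice its mean. The
probability of this tends to zero as $M\to\infty$.

For comparison, Section~\ref{sec:dens} has a \emph{two-round} version. Divide the
machines into two nearly equal groups, and use these as the only two blocks. The
machines send their sums, the center returns the two pilots, and the machines
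send their Taylor coefficients, which add up within each block. This costs
$O(d^r\log N)$ bits per machine and reproduces the procedure for one machine
holding all $N$ observations.

\section{Theoretical Results}

\subsection{Accuracy of the procedures}
We begin with the density procedure. Its error bound does not grow with $M$.

\begin{lemma}\label{lem:upper}
For $r\in\{1,2\}$ and $n\ge d\ge2$, the procedure of Section~\ref{sec:dens}
satisfies
\[
\E\,\TV(\hat\pi,\pi_Z)\le C\Big(\sqrt{d^{r+1}/n^r}+\sqrt{d/n}+e^{-d/2}\Big)
\]
with a universal $C$. The same statement holds for the two-round version with $n$
replaced by $N$.
\end{lemma}

\begin{proof}
Fix $\theta^*\in\K$ and write $h_b(z)=\nabla_\theta R_b(\theta^*;z)$. This is $z$
times a scalar of size at most $C|z\cdot(\theta^*-\theta_b)|^r$. We have
\begin{equation}\label{eq:graderr}
\nabla(L-\hat L)(\theta^*)
=\sum_b\sum_{i\in b}\Big[h_b(z_i)-\int h_b\,d\gamma_{\theta^*}\Big]
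+\sum_bn_b\int h_b\,d(\gamma_{\theta^*}-\gamma_{\bar\theta}).
\end{equation}
Conditionally on all second blocks, the bracketed terms from the first blocks are
independent and centered, and vice versa. By \eqref{eq:pilot}, the double sum has
second moment at most $CN(d/n)^r$ in each unit direction. The densities of
$\gamma_{\theta^*}$ and $\gamma_{\bar\theta}$ with respect to $\gamma$ differ by
at most $|z\cdot(\theta^*-\bar\theta)|$. Testing against unit vectors shows that
the last integral has norm at most
$C\|\theta^*-\bar\theta\|\,\|\theta^*-\theta_b\|^r$. We apply \eqref{eq:pilot}
again and recall that $\pi_Z$ is the law of $\theta^*$ given $Z$. This gives
\begin{equation}\label{eq:fisher}
\E\int_\K\|\nabla(L-\hat L)\|^2d\pi_Z
=\E\big[\1_\K(\theta^*)\,\|\nabla(L-\hat L)(\theta^*)\|^2\big]\le CNd\,(d/n)^r .
\end{equation}

Since $\ell''=-\sigma'$ is even, \eqref{eq:Lhat} gives
\[
\nabla^2\hat L(\theta)=-NF(\theta)
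-\1_{\{r=2\}}\sum_b\sum_{i\in b}
\big[\sigma'(z_i\cdot\theta_b)z_iz_i^\top-F(\theta_b)\big].
\]
By the covariance bound for sub-Gaussian vectors \cite[Ch.~4]{Ver}, each block
contributes a matrix of expected operator norm at most $C\sqrt{nd}$. So, outside
an event of probability $C\sqrt{d/n}$, we have
$\nabla^2\hat L\preceq-(c_0N/2)I$ on $\K$. The Bakry--\'Emery log-Sobolev
inequality on the convex set $\K$ \cite{BGL} and Pinsker's inequality then give
\[
\TV\big(\pi_Z(\cdot\mid\K),\hat\pi\big)^2
\le\frac{C}{N\pi_Z(\K)}\int_\K\|\nabla(L-\hat L)\|^2d\pi_Z .
\]
Now use \eqref{eq:fisher} and $\E\,\pi_Z(\K^c)\le e^{-d/2}$. The argument needs
only that the two blocks of a machine have comparable sizes, so it also covers
the two-round version.
\end{proof}

For the sampling procedure we use classical asymptotics in the number of
machines.

\begin{lemma}\label{lem:upperdraws}
Fix $C\le d\le n\le d^2$ and $k\le(n/d)^2$. For all sufficiently large $M$, the
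procedure of Section~\ref{sec:draws} has error at most $\varepsilon$.
\end{lemma}

\begin{proof}
Let $g$ be the score of the unrounded data of one machine, so that
$g_j(\theta)=\E_\theta[g(\theta)\mid\Pi^j]$. Conditional expectation is the best
predictor in every direction. Apply the directional bound following
\eqref{eq:graderr} to one machine, with $\bar\theta=\theta^*=\theta$. For
$\theta\in\K$ we obtain
\[
\Cov_\theta(g_{j+1}-g_j)\preceq\Cov_\theta(g-g_j)\preceq Cn(d/n)^jI,\qquad j=1,2.
\]
Evaluating $g$ on the rounded data shows that
$\tr(F-F_3)=\E_\theta\|g-g_3\|^2/n\le n^{-4}$. Moreover,
$n\Sigma=\sum_{j=1}^2(q_j^{-1}-1)\Cov_\theta(g_{j+1}-g_j)$. For large $C_1$ it
follows that $\Sigma\preceq F_3/(2k)$, so \eqref{eq:zeta} is positive definite.

Fix $\theta^*$ in the interior of $\K$ and let $M\to\infty$. The messages take
finitely many values, whose probabilities are smooth and positive, and
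$-\E_\theta\nabla\hat g(\theta)=nF_3(\theta)$. Put
$\theta_c=\theta^*+(NF_3)^{-1}\sum_mg_3^{(m)}$, with all functions now evaluated
at $\theta^*$. Taylor expansion gives
\[
\sqrt N(\hat\theta_j-\theta_c)
=F_3^{-1}N^{-1/2}\sum_m\big(\hat g^{(m)}-g_3^{(m)}\big)+o_{\PP}(1)+\zeta_j .
\]
Given $Z$, the summands are independent, centered and bounded. The first term is
therefore conditionally asymptotically
$\mathcal N(0,F_3^{-1}\Sigma F_3^{-1})$. Adding the nondegenerate Gaussian vector
$\zeta$ turns weak convergence into convergence in total variation. Hence
$\mathrm{Law}(\hat\theta\mid Z)$ is within $o_\PP(1)$ of
$\mathcal N(\theta_c,(NF_3)^{-1})^{\otimes k}$.

By the Bernstein--von Mises theorem \cite[Thm.~10.1]{vdV}, $\pi_Z$ is within
$o_\PP(1)$ of $\mathcal N(\theta^*+(NF)^{-1}\sum_mg^{(m)},(NF)^{-1})$. The
difference of the two centers has mean zero and covariance
$(F_3^{-1}-F^{-1})/N$. The expected distance between the $k$-th powers of the two
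Gaussians is thus at most $C\sqrt k\,n^{-2}\le C/n$. Integrating over $\theta^*$,
the error is at most $C/n+e^{-d/2}+o(1)$.
\end{proof}

\subsection{A lower bound for every protocol}
We will isolate a component $V$ of the gradient of the log-posterior with two
properties. No direction computed from short messages is well aligned with $V$.
Yet such a direction can be computed from any accurate output.

Fix a protocol of cost $B$ for either task, and fix $r\in\{0,1,2\}$. Throughout
this subsection we assume
\begin{equation}\label{eq:standing}
d\ge C,\qquad N\ge C(n+d),\qquad n\ge Cd^{r-1}
\end{equation}
for a sufficiently large $C$, and we put
\[
\tau^2=\frac1{n+d},\qquad \delta^2=d\tau^2,\qquad \kappa=n\delta^{2r},\qquad
q=\min\{n,d^r\},\qquad s^2=Md\kappa=Nd\delta^{2r}.
\]
Let $O$ be one minus the total variation distance in the definition of the task,
so that $\E O\ge1-\varepsilon$. For $\rho=C_0\sqrt{d/N}$ define the event
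\[
\mathcal G=\big\{\pi_Z(\|\theta-\theta^*\|\le\rho)\ge3/4\big\}.
\]

Our first step moves the true parameter into a fixed subspace of dimension
$p=\lceil d/2\rceil$. The remaining covariates then become independent Gaussian
noise, on which the posterior still depends.

\begin{lemma}\label{lem:reduce}
There are $C_0\ge1$ and $\omega>0$, depending only on $\varepsilon$, and a
protocol of cost $B$ with the following property. If the data are generated from
$\theta^*=(\alpha,0)$ with $\alpha\sim\mathcal N(0,I_p/p)$, then
$\E[O\1_{\mathcal G}]\ge2\omega$. Here $\pi_Z$ is still the posterior for the
original prior $\nu$.
\end{lemma}

\begin{proof}
In the original model let $\theta'$ be a draw from $\pi_Z$, independent of
$\theta^*$ given $Z$. The pairs $(\theta',Z)$ and $(\theta^*,Z)$ have the same
law. Comparing both parameters with the moment estimator gives
$\PP(\|\theta'-\theta^*\|>\rho)\le C/C_0^2+2e^{-d/2}$. For large $C_0$, Markov's
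inequality yields $\E[O\1_{\mathcal G}]\ge(1-\varepsilon)/2$.

Now let the machines apply a shared uniformly random rotation to their data, and
let the center rotate the output back. The posterior is equivariant under
rotations, and total variation is convex. So the new value of
$\E_{\theta^*}[O\1_{\mathcal G}]$ is at least the average of the old value over
the sphere of radius $\|\theta^*\|$.

It remains to compare the two laws of $\|\theta^*\|^2$. They are gamma laws with
mean one and shapes $a=d/2$ and $a=p/2$. The density of such a law is
\[
\frac{a^ae^{-a}}{\Gamma(a)}\,x^{-1}(xe^{1-x})^a .
\]
The prefactor has order $\sqrt a$, and $xe^{1-x}\le1$. Hence the first density is
at most a universal constant times the second.
\end{proof}

From now on we work with this protocol and this law of $\theta^*$. Write
$\alpha=\alpha_0+\tau\alpha_1$, where
$\alpha_0\sim\mathcal N(0,(1/p-\tau^2)I_p)$ and $\alpha_1\sim\mathcal N(0,I_p)$
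are independent, and let $\theta_0=(\alpha_0,0)$. Split $z_i=(a_i,w_i)$ and
$Z_m=[A_m\ W_m]$ after the first $p$ coordinates. The $W_m$ are independent
standard Gaussian matrices, independent of $(\alpha_0,\alpha,A_1,\dots,A_M)$. The
last $d-p$ coordinates of $\nabla L(\theta^*)$ equal
\[
\sum_mW_m^\top u_m,\qquad u_m=\psi(A_m\alpha)\in\R^n .
\]

Machine $m$ does not know $u_m$, because it does not know $\alpha$. The next lemma
shows that, given $\mathcal F_m=\sigma(\alpha_0,A_m)$, a part of $u_m$ of squared
length about $\kappa$ is spread over about $q$ directions.

\begin{lemma}\label{lem:spread}
Let $\eta>0$, and let the constants, including that in \eqref{eq:standing},
depend on $\eta$. There are $\mathcal F_m$-measurable orthogonal projections
$P_m$ on $\R^n$ such that $v_m=P_mu_m$ satisfies
\[
\E[v_mv_m^\top\mid\mathcal F_m]\preceq\lambda I\ \text{ with }\ \lambda=C\kappa/q,
\qquad \E\|v_m\|^2\le C\kappa,
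\]
and $\PP\big(\sum_m\|v_m\|^2\ge cM\kappa\big)\ge1-\eta$.
\end{lemma}

\begin{proof}
The variable $|a_i\cdot\alpha|$ is distributed as $\|\alpha\|$ times the absolute
value of an independent standard normal. Choose $D$ so that it lies in $[1/D,D]$
with probability at least $1-\eta/8$. If $r=0$, take $P_m=I$. The claims then
follow from $0<\psi\le1$, from $\psi\ge\sigma(-D)$ on $[-D,D]$, and from Markov's
inequality.

Let $r\ge1$ and drop the index $m$. Given $\mathcal F$, the density of $\alpha$ is
proportional to
\[
\exp\Big(-\frac{\|\alpha-\alpha_0\|^2}{2\tau^2}+\sum_{i=1}^n\ell(a_i\cdot\alpha)\Big).
\]
The Hessian of its negative logarithm lies between $\tau^{-2}I$ and
$(\tau^{-2}+\|A\|^2/4)I$. In particular it satisfies the Poincar\'e inequality
$\operatorname{Var}f\le\tau^2\E\|\nabla f\|^2$ \cite{BGL}.

\emph{The covariance.} Let $T:\R^p\to\R^n$ be the polynomial of degree less than
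$r$, with $\mathcal F$-measurable coefficients, for which
$\tilde v=u-T(\alpha)$ satisfies $\E[\nabla^j\tilde v\mid\mathcal F]=0$ for
$0\le j<r$. Applying the Poincar\'e inequality $r$ times gives, for $x\in\R^n$,
\[
\E[(x\cdot\tilde v)^2\mid\mathcal F]
\le\tau^{2r}\,\E\Big[\Big\|\sum_ix_i\psi^{(r)}(a_i\cdot\alpha)a_i^{\otimes r}\Big\|^2
\Bigm|\mathcal F\Big]=:x^\top Xx .
\]
The matrix $X$ is positive semidefinite, and
$|X_{ij}|\le\tau^{2r}|a_i\cdot a_j|^r$. Therefore
\[
\E\tr X\le C\kappa,\qquad
\E\|X\|_F^2\le C\tau^{4r}(nd^{2r}+n^2d^r)\le C\kappa^2/q .
\]
Put $\lambda=\Lambda\kappa/q$, with $\Lambda$ to be chosen. Let $P$ project onto
the vectors orthogonal to the range of $T$ and to all eigenvectors of $X$ with
eigenvalue above $\lambda$. Then $Pu=P\tilde v$ and $PXP\preceq\lambda I$, which
proves the first two claims. The rank of $I-P$ is at most
$d^{r-1}+\|X\|_F^2/\lambda^2$. By Cauchy--Schwarz,
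\begin{equation}\label{eq:lost}
\E\|(I-P)\tilde v\|^2\le\E\tr\big((I-P)X\big)
\le C\kappa\big(d^{r-1}/q+\Lambda^{-2}\big)^{1/2}
\end{equation}
with a universal $C$.

\emph{The length.} Fix $i$. Condition on $\mathcal F$ and on the component of
$\alpha$ orthogonal to $a_i$, and let $t=a_i\cdot\alpha$. Outside an event of
probability $Ce^{-cd}$ we have $\|A\|^2\le9(n+d)$ and $\|a_i\|^2\ge d/4$. The
negative log-density of $t$ then has second derivative at most $C/\delta^2$.
Expanding at the mode shows that the density of $t$ is at most $C/\delta$.

Under this conditioning $\tilde v_i=f(t)$, where $f^{(r)}=\psi^{(r)}$. On the two
intervals $\{1/D\le|t|\le D\}$ we have $|\psi^{(r)}|\ge c$. So the subset of these
intervals where $|f|\le y\delta^r$ has length at most $Cy^{1/r}\delta$. For a
small $y=y(\eta)>0$ we obtain $\PP(|\tilde v_i|\le y\delta^r)\le\eta/4$.

By Markov's inequality, $\sum_m\|\tilde v_m\|^2\ge y^2M\kappa/2$ with probability
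at least $1-\eta/2$. Choose $\Lambda$ and the constant in \eqref{eq:standing} so
large that \eqref{eq:lost} is at most $\eta y^2\kappa/8$. Then the projections
remove at most $y^2M\kappa/4$ from this sum, with probability at least
$1-\eta/2$.
\end{proof}

We apply the lemma with $\eta=\omega/4$ and define
\[
V=\sum_mW_m^\top v_m\in\R^{d-p}.
\]
We now give the center extra information. If $r\le1$, let $Y_m=\Pi_m$ and $J=0$.
If $r=2$, let $Y_m=(\Pi_m,\tilde H_m)$ and $J=d^2\log(2+n/d)$. Here $\tilde H_m$
is obtained by adding independent $\mathcal N(0,n\delta^2)$ noise to each entry of
\[
H_m=\sum_{i\text{ on machine }m}\psi'(a_i\cdot\alpha_0)\,w_iz_i^\top .
\]
Given $\mathcal F_m$, each entry of $H_m$ has expected variance at most $n$. The
Gaussian maximum entropy bound shows that $\tilde H_m$ carries at most
$d^2\log(1+\delta^{-2})=J$ nats about $W_m$. In all cases, therefore,
\begin{equation}\label{eq:info}
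\sum_mI(W_m;Y_m\mid\Omega,\alpha_0,A_m)\le M(B+J).
\end{equation}
Let $\mathcal S$ be the $\sigma$-field generated by $\Omega$, $\alpha_0$,
$\alpha$, and all $A_m$, $(I-P_m)W_m$ and $Y_m$. It contains the true parameter
and the output of the protocol. Even so, it reveals little about the direction of
$V$.

\begin{lemma}\label{lem:predict}
Let $e$ be a unit vector computed from $\mathcal S$ and independent randomness.
Then
\[
\E(e\cdot V)^2\le CM\kappa\Big(1+\frac{B+J}{q}\Big).
\]
\end{lemma}

\begin{proof}
Adjoin the extra randomness to $\Omega$. Put $\Xi_m=P_mW_m$, so that
$V=\sum_m\Xi_m^\top v_m$, and let
\[
\mathcal C_m=\sigma\big(\Omega,\alpha_0,A_m,(I-P_m)W_m\big),\qquad
\mathcal D_m=\mathcal C_m\vee\sigma(Y_m).
\]
Given $(\Omega,\alpha_0,A_m)$, the pair $(W_m,Y_m)$ is independent of $\alpha$
and of all variables of the other machines, taken jointly. This is where we use
that there is only one round. It has three consequences:
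\begin{itemize}
\item The $\Xi_m$ are independent given $\mathcal S$.
\item Given $\mathcal D_m$, the matrix $\Xi_m$ is independent of $\mathcal S$.
\item $\E[v_mv_m^\top\mid\mathcal D_m]=\E[v_mv_m^\top\mid\mathcal F_m]\preceq\lambda I$.
\end{itemize}

Given $\mathcal C_m$, the matrix $\Xi_m$ is standard Gaussian on a linear space.
Let $K_m$ be the relative entropy of its law given $\mathcal D_m$ with respect to
this Gaussian. By the chain rule and \eqref{eq:info}, $\sum_m\E K_m\le M(B+J)$.
Apply the Donsker--Varadhan inequality
$\E_\mu f\le\mathrm{KL}(\mu\|\mu_0)+\log\E_{\mu_0}e^f$ to linear functions and to
$\langle\Xi,\Gamma\Xi\rangle/(4\lambda)$. With
$\bar\Xi_m=\E[\Xi_m\mid\mathcal D_m]$, it gives
\begin{equation}\label{eq:DV}
\|\bar\Xi_m\|_F^2\le2K_m,\qquad
\E[\langle\Xi_m,\Gamma\Xi_m\rangle\mid\mathcal D_m]\le2\tr\Gamma+4\lambda K_m
\end{equation}
for every $\mathcal D_m$-measurable operator $0\preceq\Gamma\preceq\lambda I$.

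Let $\bar V=\E[V\mid\mathcal S]=\sum_m\bar\Xi_m^\top v_m$. Given
$(\Omega,\alpha_0,\alpha,A_1,\dots,A_M)$, its summands are independent and
centered. Hence
\[
\E\|\bar V\|^2=\sum_m\E\|\bar\Xi_m^\top v_m\|^2
\le\lambda\sum_m\E\|\bar\Xi_m\|_F^2\le2\lambda M(B+J).
\]
Define $\Gamma_m$ by
$\langle X,\Gamma_mX\rangle=\E[(v_m^\top Xe)^2\mid\mathcal D_m]$ for
deterministic matrices $X$. Since $(v_m^\top Xe)^2\le\|X^\top v_m\|^2$, we have
$\Gamma_m\preceq\lambda I$. Also $\E\tr\Gamma_m=\E\|v_m\|^2\le C\kappa$. The first
two consequences above and \eqref{eq:DV} give
\[
\E\big(e\cdot(V-\bar V)\big)^2\le\sum_m\E(v_m^\top\Xi_me)^2
=\sum_m\E\langle\Xi_m,\Gamma_m\Xi_m\rangle\le CM\kappa+4\lambda M(B+J).
\]
Combine the two bounds and recall that $\lambda=C\kappa/q$.
\end{proof}

Next we connect $V$ to the posterior. Let $G(\theta)$ denote the last $d-p$
coordinates of $\nabla\log\pi_Z(\theta)$. Over the bulk of the posterior, $V$ is
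essentially the only part of $G$ that the center does not know.

\begin{lemma}\label{lem:decomp}
There is an $\mathcal S$-measurable function $U$, not depending on $\Omega$, such
that
\begin{equation}\label{eq:decomp}
G(\theta)=V+U(\theta)+E(\theta),\qquad
\E\Big[\1_{\mathcal G}\int\|E\|\,d\pi_Z\Big]\le C\,\frac\rho\delta\,s .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta=\theta-\theta^*$, and let $\theta_\perp$ be the last $d-p$
coordinates of $\theta$. For $z=(a,w)$ put
\[
f_\theta(z)=\big[\psi(z\cdot\theta)-\psi(z\cdot\theta^*)
-\1_{\{r=2\}}\psi'(z\cdot\theta_0)\,z\cdot\Delta\big]\,w .
\]
Let $H=\sum_mH_m$ and $\tilde H=\sum_m\tilde H_m$ if $r=2$, and let
$H=\tilde H=0$ otherwise. The identity in \eqref{eq:decomp} holds with
\begin{align*}
U(\theta)&=\sum_m\big((I-P_m)W_m\big)^\top u_m+N\int f_\theta\,d\gamma_{\theta^*}
+\tilde H\Delta-d\,\theta_\perp,\\
E(\theta)&=\sum_{i=1}^N\Big[f_\theta(z_i)-\int f_\theta\,d\gamma_{\theta^*}\Big]
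-(\tilde H-H)\Delta .
\end{align*}

We use the following standard consequence of Bernstein's inequality and chaining
\cite[Ch.~2 and 13]{BLM}. Suppose that functions $\phi_x$ are indexed
continuously by a subset of a ball of radius $t$ in $\R^D$, that one of them is
zero, and that $\E|\phi_x-\phi_{x'}|^j\le j!\,\beta^2(C\|x-x'\|)^j$ for all
$j\ge2$. Then, for $N$ i.i.d.\ observations,
\[
\E\sup_x\Big|\sum_i\big(\phi_x(z_i)-\E\phi_x\big)\Big|\le C't\,(\beta\sqrt{ND}+D).
\]

Condition on $(\alpha_0,\alpha)$. For $\theta,\theta'$ within distance $t$ of
$\theta^*$, and any vector $e$,
\[
|e\cdot(f_\theta-f_{\theta'})(z)|\le|e\cdot w|\,|z\cdot(\theta-\theta')|\,h(z),
\qquad0\le h\le1 .
\]
If $r\le1$ we take $h=1$ and $\beta=1$. If $r=2$ we take $h$ to be the average of
$|\psi'(z\cdot\vartheta)-\psi'(z\cdot\theta_0)|$ over $\vartheta$ in the segment
$[\theta,\theta']$, and $\beta=\|\theta^*-\theta_0\|+t$. In both cases
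$\|h\|_{L^4}\le C\beta$. Using $h^j\le h^2$ and Cauchy--Schwarz, we get
\[
\E|e\cdot(f_\theta-f_{\theta'})|^j\le j!\,\beta^2\big(C\|e\|\,\|\theta-\theta'\|\big)^j .
\]
Since $f_{\theta^*}=0$, this also controls increments in $e$. So the chaining
bound applies to the functions $e\cdot f_\theta$, $\|e\|\le1$, indexed by
$(te,\Delta)$.

We have $\E\|\theta^*-\theta_0\|\le\delta$ and
$\E\|\tilde H-H\|\le2\delta\sqrt{Nd}$. Also $\sqrt{d/N}\le\rho\le\delta\le1$ by
\eqref{eq:standing}, so $d\le\delta\sqrt{Nd}$. Taking $t=2^j\rho$ gives, for each
of the three values of $r$,
\[
\E\sup_{\|\Delta\|\le2^j\rho}\|E(\theta)\|\le C4^j(\rho/\delta)\,s,\qquad j\ge0 .
\]
Let $\mathcal E$ be the sum of these suprema with weights $8^{1-j}$. Then
$\E\mathcal E\le C(\rho/\delta)s$, and
$\|E(\theta)\|\le\mathcal E(1+\|\Delta\|/\rho)^3$ for all $\theta$. Finally,
$\pi_Z$ is log-concave. On $\mathcal G$, Borell's lemma \cite{Bor} gives
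$\pi_Z(\|\Delta\|>x\rho)\le3^{-(x+1)/2}$ for $x\ge1$. Thus
$\int\|E\|\,d\pi_Z\le C\mathcal E$ on $\mathcal G$.
\end{proof}

We can now extract a direction aligned with $V$ from the output of the protocol.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(i)] If $d\delta^{2r}\ge C$, then $\Bd+J\ge c\,dq$.
\item[(ii)] If $kd\delta^{2r}\ge C$, then $B_k+J\ge c\,dq\min\{1,k\delta^{2r}\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $(\alpha_0,\alpha,A_1,\dots,A_M)$, the vector $V$ is centered Gaussian with
covariance $(\sum_m\|v_m\|^2)I_{d-p}$. By Lemma~\ref{lem:spread} there is
$c_1=c_1(\varepsilon)>0$ with $\PP(\|V\|\ge c_1s)\ge1-\omega/2$. For a small
constant $c_2$, chosen below in terms of $\omega$ and $c_1$, define
\[
\mathcal A=\mathcal G\cap\Big\{\|V\|\ge c_1s,\quad\|Z\|\le3\sqrt N,\quad
\int\|E\|\,d\pi_Z\le c_2s\Big\}.
\]
We have $\rho/\delta=C_0\sqrt{(n+d)/N}$. So if the constant in
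\eqref{eq:standing} is large enough, Lemmas~\ref{lem:reduce} and
\ref{lem:decomp} give $\E[O\1_{\mathcal A}]\ge\omega$. On $\mathcal A$,
integration by parts gives
\begin{equation}\label{eq:stein}
\int G\,d\pi_Z=0,\qquad
\int GG^\top d\pi_Z\preceq\big(d+\|Z\|^2/4\big)I\preceq4NI .
\end{equation}

(i) Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal S$, and
mark the associated objects with primes. Both $U$ and $\hat\pi$ are common to the
two copies. Let $\varphi$ be $\1_{\mathcal A}$ times the density of
$\hat\pi\wedge\pi_Z$ with respect to $\hat\pi$. The measure
$\mu=\varphi\varphi'\hat\pi$ is dominated by both $\pi_Z$ and $\pi_{Z'}$. Its
total mass $|\mu|$ satisfies
\[
\E|\mu|=\E\int\big(\E[\varphi\mid\mathcal S]\big)^2d\hat\pi
\ge\big(\E[O\1_{\mathcal A}]\big)^2\ge\omega^2 .
\]
Hence $|\mu|\ge\omega^2/2$ with probability at least $\omega^2/2$, and then both
$\mathcal A$ and $\mathcal A'$ occur. On this event, integrate the identity
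\[
V-V'=G-G'-E+E'
\]
against $\mu$. By \eqref{eq:stein},
$\|\int G\,d\mu\|\le\sup_{\|x\|=1}\int|x\cdot G|\,d\pi_Z\le2\sqrt N$, and likewise
for $G'$. Therefore
\[
\|V-V'\|\le4\omega^{-2}\big(2\sqrt N+c_2s\big)\le c_1s/2,
\]
provided that $c_2$ is small and $s^2/N=d\delta^{2r}$ is large. The unit vector
$e=V'/\|V'\|$ then satisfies $e\cdot V\ge c_1s/2$. It is computed from
$\mathcal S$ and independent randomness (define it arbitrarily if $V'=0$).
Lemma~\ref{lem:predict} gives
\[
cMd\kappa\le\E(e\cdot V)^2\le CM\kappa\big(1+(B+J)/q\big).
\]
Since $d$ is large, this proves (i).

(ii) Let bars denote averages over a $k$-tuple of points. Condition on all
variables except $\Omega$. This fixes $G$, $V$, $E$ and $\mathcal A$, and the
output has law $\mathrm{Law}(\hat\theta\mid Z)$. On $\mathcal A$, by
\eqref{eq:stein} and Markov's inequality, the inequalities
\begin{equation}\label{eq:three}
\|\bar G\|\le C_2\sqrt{Nd/k},\qquad|V\cdot\bar G|\le C_2\|V\|\sqrt{N/k},\qquad
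\|\bar E\|\le C_2c_2s
\end{equation}
hold with $\pi_Z^{\otimes k}$-probability at least $1-\omega/2$, where $C_2$
depends only on $\omega$. They therefore hold for the output with conditional
probability at least $O-\omega/2$. Altogether, $\mathcal A$ and \eqref{eq:three}
hold for the output with probability at least $\omega/2$.

The vector $x=-\bar U=V-\bar G+\bar E$, evaluated at the output, is
$\mathcal S$-measurable. If $c_2$ is small and $ks^2/N=kd\delta^{2r}$ is large,
then on the event just described
\[
x\cdot V\ge\|V\|^2/2,\qquad\|x\|\le2\|V\|+C_2\sqrt{Nd/k}.
\]
So $e=x/\|x\|$ satisfies $(e\cdot V)^2\ge cs^2\min\{1,k\delta^{2r}\}$ there.
Lemma~\ref{lem:predict} gives
\[
d\min\{1,k\delta^{2r}\}\le C\big(1+(B+J)/q\big).
\]
The left side exceeds $2C$ by assumption, and (ii) follows.
\end{proof}

\subsection{The cost of recovering and of sampling the posterior}
It remains to choose $r$ in each regime.

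\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds
whenever $d\ge C$ and $N=Mn\ge C(n+d)$.
\begin{enumerate}
\item[(a)] If $n\ge Cd^2$, then $\;cd\le\Bd\le Cd\log N$.
\item[(b)] If $Cd^{3/2}\le n\le cd^2$, then $\;cd^2\le\Bd\le Cd^2\log N$.
\item[(c)] If $n\le cd^{3/2}$, then $\;cnd\le\Bd\le Cnd\log N$.
\end{enumerate}
With two rounds and any $n$, error $\varepsilon$ is attained with $Cd\log N$ bits
per machine if $N\ge Cd^2$, and with $Cd^2\log N$ bits per machine if
$N\ge Cd^{3/2}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper} and Section~\ref{sec:cost}.
The lower bounds in (a) and (b) are Proposition~\ref{prop:lower}(i) with $r=0$
and $r=1$.

For (c), let $C_3$ be a large constant. If $n\le C_3$, then $r=0$ gives
$\Bd\ge cd$, which has order $nd$. If $C_3<n\le C_3d$, then $\delta$ is bounded
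below, and $r=1$ gives $\Bd\ge cd\min\{n,d\}$, again of order $nd$. If
$C_3d<n\le cd^{3/2}$, take $r=2$. Then $d\delta^4\ge d^3/(4n^2)$ is large and
$q=n$, so
\[
\Bd\ge cnd-d^2\log(2+n/d).
\]
For large $C_3$ the second term is at most half of the first.
\end{proof}

The same obstruction applies when the center only has to produce draws.

\begin{theorem}\label{thm:draws}
For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, whenever $d\ge C$,
$N\ge C(n+d)$ and $n\le cd^2$,
\[
B_k\ge c\min\Big\{nd,\ \frac{kd^3}{n\log(2+n/d)}\Big\}\qquad\text{for all }k\ge1 .
\]
If $k\ge(n/d)^2$, then $B_k\ge cnd$. If $k\le(n/d)^2$, then
$B_k\le C(kd^3/n)\log n$ for all $M$ sufficiently large in terms of $n$, $d$ and
$\varepsilon$. For all $k$, $B_k\le Cnd\log(Nk)$.
\end{theorem}

\begin{proof}
For $n\le C_3d$, the first two cases in the proof of (c) above give $B_k\ge cnd$,
now by Proposition~\ref{prop:lower}(ii). Let $n>C_3d$, and put
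$k_0=C_4(n/d)\log(2+n/d)$ for a large constant $C_4$. If $k\le k_0$, then $r=1$
gives
\[
B_k\ge c\min\{d^2,\,kd^3/n\}\ge\frac{c\,kd^3}{C_4\,n\log(2+n/d)} .
\]
If $k>k_0$, then $kd\delta^4$ is large, and $r=2$ gives
$B_k+J\ge c\min\{nd,kd^3/n\}$. For large $C_4$ and $C_3$, the term $J$ is at most
half of the right side. Enlarging $C_3$ ensures $k_0<(n/d)^2$, which gives the
second claim. The third is Lemma~\ref{lem:upperdraws} together with
Section~\ref{sec:cost}.

For the last claim, send the data with $Nk$ in place of $N$ in the rounding rule,
and draw from the posterior of the rounded data. Unless clipping occurs, the
gradient of the log-likelihood changes by at most
$C(Nk)^{-2}(1+\|\theta\|)$ on the event $\max_i\|z_i\|\le N$. The log-Sobolev
inequality supplied by the prior then bounds the expected relative entropy
between the $k$-fold products, on that event, by $C/N$.
\end{proof}

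\section{Method Scope}
The lower bounds apply to every one-round method, whatever sampler the machines
run and however the prior is divided among them. They also apply to any method
required to work on a class of models that includes ours. For example, suppose
that each machine sends $T$ subposterior draws with $b$ bits per coordinate, as
in \cite{NWX}. In regime (c), no combination rule recovers the posterior unless
$T\ge cn/b$.

The results have the following limits. The thresholds are located up to constants
and the costs up to logarithms. The condition $N\ge C(n+d)$, which makes the full
posterior appreciably narrower than the subposteriors, excludes very small $M$.
The procedures use the covariate law and the correctness of the model. They
establish that the lower bounds are sharp, and we make no claim about their
running time or robustness. For $k<(n/d)^2$, our matching bound for draws holds
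only for sufficiently large $M$, with no explicit estimate of how large. Finally,
the results concern the joint posterior. A low-dimensional marginal may be much
cheaper.

\section{Related Work}
The problem comes from \cite{NWX} and from consensus Monte Carlo \cite{Scott}.
Later combination rules use Weierstrass transforms \cite{WD}, partition trees
\cite{PART}, Gaussian processes \cite{NS}, Wasserstein barycenters \cite{WASP} and
regression \cite{PMC}. These papers analyze particular rules. Monte Carlo Fusion
\cite{DPR} is exact, but it evaluates derivatives of each subposterior along
paths that depend on the draws of the other machines, so it is not a one-round
protocol. Lower bounds for restricted kinds of approximation are known for
subsampling MCMC \cite{JPS} and for Bayesian coresets \cite{Camp}.

Communication lower bounds for distributed estimation
\cite{ZDJW,BGMNW,BHO} concern the order of the estimation risk. They cannot give
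Theorem~\ref{thm:main}, because in our model the moment estimator attains error
$O(\sqrt{d/N})$ with $O(d\log N)$ bits for every $n$. The closest lower bounds we
know are those of Arjevani and Shamir \cite{AS}, who show that one-round
optimization of suitably constructed quadratics requires order $d^2$ bits, and
the worst-case space bounds for approximating the logistic loss
\cite{MSSW,DDK}. Those results use constructed inputs. Ours hold for data drawn
from the model, and reach the full size $nd$ of the data even when the posterior
itself is Gaussian.

In fixed dimension, the length of an approximately sufficient statistic is
studied in \cite{HT}. The idea that successive likelihood derivatives recover
the information lost by a point estimate goes back to Fisher and was developed
by Efron \cite{Efron}. The threshold $n\asymp d^2$ also appears in the
high-dimensional Bernstein--von Mises theorem \cite{Kat}.

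Several ingredients of our proofs are borrowed. Polynomial summaries of the
likelihood are used in \cite{PASS}, cross-fitting in \cite{DML}, and corrected
surrogate likelihoods with extra rounds in \cite{JLY}. The randomized telescoping
sum in Section~\ref{sec:draws} is in the spirit of \cite{RG}, and subtracting the
noise covariance is in the spirit of \cite{AKW}. Bounds on conditional means by
information, as in \eqref{eq:DV}, appear in \cite{RZ,BHO}. To our knowledge, the
reduction to a subspace, the spreading estimate of Lemma~\ref{lem:spread}, and
their use to bound the cost of posterior inference are new.

\section{Discussion and Future Work}
For logistic regression with Gaussian covariates, whether embarrassingly parallel
inference can avoid moving the data is decided by the sample size on each
machine. Above $d^{3/2}$ observations, gradients and Hessians suffice. Below this
size, every scheme must send a constant number of bits per entry of the data
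matrix. Adding machines does not help, whereas one more round replaces the local
sample size by the total in the sufficient conditions. Natural next questions are
the cost of a few draws when $M$ is moderate, the effect of an unknown covariate
law, and the cost of recovering individual marginals.

\end{document}
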